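# How Many Linear Perturbations Force Weak Compactness of Sublevels?

Claude

*Autonomous unpublished manuscript*

A theorem of Pérez-Aros and Thibault deduces relative weak compactness of sublevel sets from the solvability of all linear perturbations in a Mackey open set. We study how many of these perturbations are needed. In a complete locally convex space which is not semi-reflexive, one needs at least $\mathfrak d$ of them, where $\mathfrak d$ is the dominating number. This bound is exact in nonreflexive Banach spaces with separable bidual, for functions whose conjugate is finite on some ball. In nonreflexive closed subspaces of $L_1[0,1]$ the exact number is the cofinality of the meagre ideal, and in $C[0,1]$ it is the continuum. In particular, it is independent of ZFC whether James' theorem in $L_1[0,1]$ requires continuum many functionals.

**Keywords:** Subdifferential, conjugate function, sublevel, weak compactness, James' theorem, cardinal characteristics of the continuum.

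**2020 Mathematics Subject Classification:** 46A50, 46B10, 49J52, 03E17.

## 1. Introduction

Let $X$ be a real Hausdorff complete locally convex space. Call $K\subset X^*$ a *James set* if every nonempty closed bounded convex subset of $X$ on which all members of $K$ attain their suprema is weakly compact. By James' theorem [7], $X^*$ is a James set, so we may define
$$\mathfrak j(X):=\min\{|K| : K\subset X^* \text{ is a James set}\}.$$
This cardinal is $0$ exactly when $X$ is semi-reflexive.

For $f:X\to\mathbb R\cup\{+\infty\}$ we write $f^*$ for the Legendre-Fenchel conjugate and $\partial f(X)$ for the range of the Moreau-Rockafellar subdifferential. Thus $x^*\in\partial f(X)$ means that $f-x^*$ attains a finite minimum. Pérez-Aros and Thibault obtained the following form of James' theorem.

**Theorem 1.1.** ([15, Theorem 3.9], [16, Theorem 1.2]) *If $U\subset X^*$ is nonempty and Mackey open and $U\subset\partial f(X)$, then*
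$$\{x\in X: f(x)-\langle x^*,x\rangle\le\gamma\}\ \text{ is relatively weakly compact for all } x^*\in U,\ \gamma\in\mathbb R. \tag{1}$$

In [16] they used this to extend Banach space results of Delbaen and Orihuela [6] and of Moors [11]. Other reductions of the set of functionals in James' theorem use cones [5, 14] or, for the unit ball, relatively weak\* open parts of the dual sphere [9]. All these sets have cardinality at least the continuum $\mathfrak c$.

We ask how small a set $K\subset U$ can be if $K\subset\partial f(X)$ is still to imply (1). Taking for $f$ the indicator function of a closed bounded convex set shows that such a $K$ is a James set. Hence $|K|\ge\mathfrak j(X)$. The answers involve the cardinals
$$\aleph_1\le\mathfrak d\le\operatorname{cof}(\mathcal M)\le\operatorname{cof}(\mathcal N)\le\mathfrak c, \tag{2}$$
which are recalled in Section 2. We prove in ZFC that $\mathfrak j(X)\ge\mathfrak d$ whenever $X$ is not semi-reflexive, and we obtain the following values.

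| Banach space $X$ | $\mathfrak j(X)$ |
|---|---|
| nonreflexive with separable bidual, such as the James space $J$ | $\mathfrak d$ |
| nonreflexive closed subspace of $L_1[0,1]$, such as $\ell_1$ or $L_1[0,1]$ | $\operatorname{cof}(\mathcal M)$ |
| $c_0$ | at least $\operatorname{cof}(\mathcal N)$ |
| $C[0,1]$, or any separable space with nonseparable dual and no copy of $\ell_1$ | $\mathfrak c$ |

The lower bounds are proved in Section 3. In Section 4 we show that, for closed subspaces of $L_1[0,1]$, every $U$ as above contains a set $K$ with $|K|\le\operatorname{cof}(\mathcal M)$ which gives (1) for all $f$. In Section 5 we find such a set with $|K|\le\mathfrak d$ for Banach spaces with separable bidual, for all $f$ with $f^*$ finite on some ball.

The usual proofs of James' theorem build a nonattaining functional through infinitely many choices adapted to the given set. We keep the comparison of successive slopes from those proofs [7, 17]. The additional difficulty is to make the functional belong to a small family fixed in advance. Cardinal characteristics have been used before to measure barrelled spaces [18] and generation by weakly compact sets [2], but we know of no earlier study of $\mathfrak j(X)$.

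## 2. Preliminaries

We put $\mathbb N=\{1,2,\dots\}$. The number $\mathfrak d$ is the least size of a set $D\subset\mathbb N^{\mathbb N}$ such that every $h\in\mathbb N^{\mathbb N}$ is majorized everywhere by a member of $D$. Such a set is called *dominating*, and its members may be taken strictly increasing.

The number $\operatorname{non}(\mathcal M)$ is the least size of a nonmeagre set. It is the same in all nonempty Polish spaces without isolated points. The number $\operatorname{cof}(\mathcal M)$, respectively $\operatorname{cof}(\mathcal N)$, is the least size of a family cofinal under inclusion among the meagre, respectively Lebesgue null, subsets of $\mathbb R$. We use three classical facts; see [4, Sections 2 and 5] or [3, Chapter 2].

**(S1)** $\operatorname{cof}(\mathcal M)=\max\{\mathfrak d,\operatorname{non}(\mathcal M)\}$.

**(S2)** There is a family $\mathcal P$ of $\mathfrak d$ partitions of $\mathbb N$ into finite intervals with the following property. For each meagre $M\subset\{0,1\}^{\mathbb N}$ there are $\Pi\in\mathcal P$ and $t\in\{0,1\}^{\mathbb N}$ such that no member of $M$ agrees with $t$ on infinitely many intervals of $\Pi$.

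**(S3)** Call a sequence of sets $S(n)\subset\mathbb N$ with $|S(n)|\le n$ a *slalom*. Then $\operatorname{cof}(\mathcal N)$ is the least size of a family of slaloms such that each $t\in\mathbb N^{\mathbb N}$ satisfies $t(n)\in S(n)$ for all large $n$, for some $S$ in the family.

We also use Moreau's theorem [12, §8.f]. For $f$ proper, convex and lower semicontinuous, it states that all sublevels of $f-x^*$ are weakly compact if and only if $f^*$ is finite and Mackey continuous at $x^*$.

A Banach space $X$ has closed unit ball $B_X$ and is regarded as a subspace of $X^{**}$. The biconjugate $f^{**}$ is defined on $X^{**}$.

**Remark 2.1.** (a) If $\partial f(X)\neq\emptyset$, the closed convex hull $\overline{\mathrm{co}}\,f$ is proper and has conjugate $f^*$. Moreover $\overline{\mathrm{co}}\,f\le f$ and $\partial f(X)\subset\partial(\overline{\mathrm{co}}\,f)(X)$. In proving (1) we may therefore take $f$ proper, convex and lower semicontinuous.

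(b) If $Y$ is a closed subspace of $X$, the restrictions to $Y$ of the members of a James set form a James set for $Y$. Hence $\mathfrak j(Y)\le\mathfrak j(X)$.

**Lemma 2.2.** *Let $(a_i)$ be a bounded sequence in $X$. If $|\langle x^*,a_j\rangle|\ge\limsup_i|\langle x^*,a_i\rangle|$ for some $j$, then $x^*$ attains its supremum on $C:=\overline{\mathrm{co}}\{\pm a_i:i\in\mathbb N\}$. Consequently, if $(a_i)$ has no weak cluster point, every James set contains some $x^*$ with*
$$|\langle x^*,a_j\rangle|<\limsup_i|\langle x^*,a_i\rangle|\quad\text{for all } j. \tag{3}$$

**Proof.** The supremum of $x^*$ on $C$ is $\sup_i|\langle x^*,a_i\rangle|$. If this exceeds the upper limit, it is attained at some index. Otherwise it is attained at $j$. For the last assertion, note that $C$ is not weakly compact. $\square$

## 3. Lower bounds

The next theorem limits any reduction of the set $U$ in Theorem 1.1. Two devices in its proof are borrowed. Factors decreasing to $1$ are familiar from polyhedral renormings, and the merging of $n$ guesses into one in (b) is standard in the combinatorics of category [3].

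**Theorem 3.1.** *Let $X$ be a Hausdorff complete locally convex space.*

(a) *If $X$ is not semi-reflexive, then $\mathfrak j(X)\ge\mathfrak d$.*

(b) *If $X$ contains an isomorphic copy of $\ell_1$, then $\mathfrak j(X)\ge\operatorname{cof}(\mathcal M)$.*

(c) *If $X$ contains an isomorphic copy of $c_0$, then $\mathfrak j(X)\ge\operatorname{cof}(\mathcal N)$.*

(d) *If $X$ contains a separable Banach space $Y$ with nonseparable dual and no copy of $\ell_1$, then $\mathfrak j(X)\ge\mathfrak c$.*

**Proof.** (a) By Eberlein's theorem, $X$ contains a bounded sequence $(x_i)$ without weak cluster points. Let $K\subset X^*$ with $|K|<\mathfrak d$. For $x^*\in K$ and $k\in\mathbb N$ choose an index $h_{x^*}(k)$ with
$$(1+1/k)\,|\langle x^*,x_{h_{x^*}(k)}\rangle|\ge\limsup_i|\langle x^*,x_i\rangle|.$$
The functions $h_{x^*}$ do not form a dominating set. So there are integers $0=n_0<n_1<\cdots$ such that each $x^*\in K$ satisfies $h_{x^*}(k)\le n_k$ for some $k$.

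Put $c_i:=1+1/k$ for $n_{k-1}<i\le n_k$, and $a_i:=c_ix_i$. Since $a_i-x_i\to0$, the sequence $(a_i)$ has no weak cluster point and gives the same upper limits as $(x_i)$. If $j=h_{x^*}(k)\le n_k$, then $c_j\ge1+1/k$, so (3) fails at $j$. By Lemma 2.2, $K$ is not a James set.

(b) By Remark 2.1(b) we may take $X=\ell_1$. Let $K\subset\ell_\infty$ be a James set. By (a) and (S1), it suffices to find a nonmeagre set of size at most $\max\{|K|,\mathfrak d\}=|K|$.

Fix $\Pi\in\mathcal P$. Group its intervals into consecutive blocks $J_n=I_{n,1}\cup\dots\cup I_{n,n}$. Choose disjoint sets $F_n\subset\mathbb N$ with $|F_n|=2^{|J_n|}$. Let $u_{n,\sigma}\in\ell_1$, for $\sigma\in\{0,1\}^{J_n}$, be the rows of a Walsh-Hadamard matrix, placed on $F_n$ and divided by $|F_n|$. These vectors have norm one, and Parseval's identity gives
$$\sum_\sigma\langle y,u_{n,\sigma}\rangle^2\le\|y\|_\infty^2\qquad(y\in\ell_\infty).$$
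For $y\in K$ we can therefore choose a list $\sigma_{n,1},\dots,\sigma_{n,n}$ containing every $\sigma$ with $|\langle y,u_{n,\sigma}\rangle|>\|y\|_\infty/\sqrt n$. Let $s_{y,\Pi}\in\{0,1\}^{\mathbb N}$ agree with $\sigma_{n,i}$ on $I_{n,i}$ for all $i\le n$.

Given a meagre set $M$, take $\Pi$ and $t$ from (S2). The vectors $a_n:=u_{n,t|J_n}$ are normalized and disjointly supported, so they have no weak cluster point in $\ell_1$. By (3), some $y\in K$ has $\limsup_n|\langle y,a_n\rangle|>0$. Then $t|J_n$ occurs in the $n$-th list for infinitely many $n$. Thus $s_{y,\Pi}$ agrees with $t$ on infinitely many intervals of $\Pi$, and $s_{y,\Pi}\notin M$. It follows that $\{s_{y,\Pi}:y\in K,\ \Pi\in\mathcal P\}$ is nonmeagre.

(c) We may take $X=c_0(\Lambda)$, where $\Lambda$ is the set of nonempty finite sequences in $\mathbb N$. For $y\in\ell_1(\Lambda)$ define
$$S_y(n):=\Big\{m\in\mathbb N:\sum_{|s|>n,\ s(n)=m}|y(s)|>\|y\|_1/n\Big\},$$
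where $|s|$ is the length of $s$. This is a slalom.

Let $K$ be a James set and $t\in\mathbb N^{\mathbb N}$. The bounded sequence $a_n:=(1+n^{-1/2})\sum_{i\le n}e_{t|i}$ has no weak cluster point, since its coordinatewise limit is not in $c_0(\Lambda)$. By (3), some $y\in K$ satisfies
$$(1+n^{-1/2})\Big|\sum_{i\le n}y(t|i)\Big|<L:=\Big|\sum_{i=1}^\infty y(t|i)\Big|\quad\text{for all }n.$$
Hence $\sum_{i>n}|y(t|i)|>L/(\sqrt n+1)$, and so $t(n)\in S_y(n)$ for all large $n$. Now (S3) gives $|K|\ge\operatorname{cof}(\mathcal N)$.

(d) By a theorem of Argyros, Dodos and Kanellopoulos [1], $Y^{**}$ contains a set $Z$ of $\mathfrak c$ nonzero vectors whose only weak\* accumulation point is $0$. By weak\* compactness, the set $\{z\in Z:\|z\|\le n,\ |\langle z,y^*\rangle|\ge1/n\}$ is finite for all $y^*\in Y^*$ and $n$. So each $y^*$ vanishes on all but countably many members of $Z$.

Let $K\subset Y^*$ with $|K|<\mathfrak c$. Enlarge $K$ by a countable set separating the points of $Y$. Some $z\in Z$ vanishes on $K$, and necessarily $z\notin Y$. By the Odell-Rosenthal theorem [13], $z$ is the weak\* limit of a sequence $(a_i)$ in $Y$. This sequence is bounded, has no weak cluster point in $Y$, and violates (3) for every member of $K$. $\square$

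**Remark 3.2.** Part (d) applies to $C[0,1]$, which contains the James tree space $JT$ of [8]. For $JT$ there is also a direct argument. The unit vectors $e_{b|n}$ along a branch $b$ have no weak cluster point, while those on an antichain are isometrically equivalent to an orthonormal system. So for given $x^*$ and $\delta>0$, at most $\|x^*\|^2/\delta^2$ branches satisfy $\limsup_n|\langle x^*,e_{b|n}\rangle|>\delta$. Each functional thus satisfies (3) for only countably many of the $\mathfrak c$ branches.

**Remark 3.3.** Let $X$ be a separable Banach space, and carry out the construction in (a) with $(x_i)$ dense in $B_X$. Then $\overline{\mathrm{co}}\{\pm a_i\}$ lies between $B_X$ and $2B_X$. Hence any family of fewer than $\mathfrak d$ functionals becomes norm attaining under a single equivalent norm.

## 4. Compactness of sublevels in subspaces of $L_1$

In this section $B:=B_{\ell_\infty}$ and $\Sigma:=\{-1,1\}^{\mathbb N}$. On $\ell_1$ and $\ell_\infty$, let $P_N$ be the projection onto the first $N$ coordinates, and let $R_N:=I-P_N$. For $\varepsilon\in\Sigma$ and strictly increasing $d\in\mathbb N^{\mathbb N}$ put
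$$y(\varepsilon,d):=\sum_{k=1}^\infty2^{-k}R_{d(k)}\varepsilon\in B.$$

The following proposition gives nonattaining functionals of this explicit form. It is enough that the signs be generic and that the moduli of the coordinates increase slowly to $1$.

**Proposition 4.1.** *Let $g:\ell_1\to\mathbb R\cup\{+\infty\}$ be proper, with $g\ge2\|\cdot\|-c$ for some $c\in\mathbb R$. Let $\Gamma$ be the set of all $(x,s,a)\in\ell_1\times\mathbb R^2$ for which there is a sequence $(x_n)$ in $\operatorname{dom}g$ with*
$$x_n\to x\text{ coordinatewise},\qquad\|x_n-x\|\to s,\qquad g(x_n)\to a. \tag{4}$$
*Suppose that $s>a-\inf g$ for some $(x,s,a)\in\Gamma$. Then there are a dense $G_\delta$ set $\Omega\subset\Sigma$ and $h\in\mathbb N^{\mathbb N}$ such that $y(\varepsilon,d)\notin\partial g(\ell_1)$ for all $\varepsilon\in\Omega$ and all strictly increasing $d\ge h$.*

**Proof.** For $y\in B$ and $\mu\in[0,1]$ define
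$$G(y,\mu):=\sup\{\langle y,x\rangle+\mu s-a:(x,s,a)\in\Gamma\}.$$
Under (4) we have $\|x_n\|\to\|x\|+s$, so $a\ge2(\|x\|+s)-c$. Thus $G$ is finite, and it is convex in $\mu$. Constant sequences show that $G(y,\mu)\ge g^*(y)$. Also $G(0,0)=-\inf g$, so the hypothesis gives
$$2\theta:=G(0,1)-G(0,0)>0.$$

*Step 1: $G(\cdot,\mu)$ is weak\* continuous on $\mu B$.* It is lower semicontinuous by definition. For upper semicontinuity, put
$$p_N(y,u):=\langle y,P_Nu\rangle+\mu\|R_Nu\|,\qquad G_N(y):=\sup_{u\in\ell_1}\big(p_N(y,u)-g(u)\big).$$
The function $G_N$ is convex, depends on $N$ coordinates, and is finite on $2B$. So it is weak\* continuous on $\mu B$. It suffices to show that $G(y,\mu)=\inf_NG_N(y)$ for $y\in\mu B$.

Under (4),
$$p_N(y,x_n)\to p_N(y,x)+\mu s\ge\langle y,x\rangle+\mu s,$$
which gives $G_N(y)\ge G(y,\mu)$. Conversely, choose $x_N\in\operatorname{dom}g$ with
$$G_N(y)\le p_N(y,x_N)-g(x_N)+1/N.$$
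Then $G(y,\mu)\le\|x_N\|-g(x_N)+1\le c+1-\|x_N\|$, so $(x_N)$ and $(g(x_N))$ are bounded. A subsequence satisfies (4) for some $(x,s,a)\in\Gamma$. Now $p_N(y,\cdot)$ is $\mu$-Lipschitz and $p_N(y,x)\to\langle y,x\rangle$. Passing to the limit along the subsequence, we get
$$\inf_NG_N(y)\le\langle y,x\rangle+\mu s-a\le G(y,\mu).$$

*Step 2: choice of $\Omega$.* Take a countable norm dense subset $\Gamma_0$ of $\Gamma$. For each of its triples fix a sequence as in (4). For every $m$, the set
$$\bigcup_{n\ge m}\{\varepsilon\in\Sigma:\langle\varepsilon,x_n-x\rangle>s-1/m\}$$
is open. It is also dense: after prescribing finitely many signs, take $n$ large and use the signs of $x_n-x$ on the other coordinates. Let $\Omega$ be the intersection of these countably many sets.

Let $\varepsilon\in\Omega$ and $y=y(\varepsilon,d)$. Since $y-\varepsilon\in c_0$, each fixed sequence satisfies $\langle y-\varepsilon,x_n-x\rangle\to0$. Therefore
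$$g^*(y)\ge\limsup_n\big(\langle y,x_n\rangle-g(x_n)\big)=\langle y,x\rangle+s-a.$$
Taking the supremum over $\Gamma_0$ gives
$$g^*(y)=G(y,1). \tag{5}$$

*Step 3: choice of $h$.* Put $\rho_k:=1-2^{-k}$ and $\eta_k:=\theta4^{-k}/2$. By Step 1 and compactness, there is $h(k)$ such that
$$|G(y',\mu)-G(y'',\mu)|\le\eta_k\quad\text{if }\ \mu\in\{\rho_k,1\},\ \ y',y''\in\mu B,\ \ P_{h(k)}y'=P_{h(k)}y''. \tag{6}$$
Let $\varepsilon\in\Omega$, let $d\ge h$ be strictly increasing, and let $y=y(\varepsilon,d)$. Denote by $y_k\in\rho_kB$ the $k$-th partial sum of $y$, with $y_0=0$, and set
$$\theta_k:=2^k\big(G(y_k,1)-G(y_k,\rho_k)\big).$$
By (6) and the convexity of $G(y_{k-1},\cdot)$,
$$\theta_k\ge2^k\big(G(y_{k-1},1)-G(y_{k-1},\rho_k)\big)-2^{k+1}\eta_k\ge\theta_{k-1}-2^{-k}\theta.$$
As $\theta_0=2\theta$, it follows that $\theta_k\ge\theta$ for all $k$.

Suppose that $y\in\partial g(\bar x)$. By (5) and (6),
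$$G(y_k,1)\le\langle y,\bar x\rangle-g(\bar x)+\eta_{k+1}.$$
Also $G(y_k,\rho_k)\ge\langle y_k,\bar x\rangle-g(\bar x)$. Hence
$$\theta\le2^k\langle y-y_k,\bar x\rangle+2^k\eta_{k+1}\le\|R_{d(k+1)}\bar x\|+2^k\eta_{k+1}\longrightarrow0,$$
a contradiction. $\square$

To pass from $\ell_1$ to $L_1$ we use the category argument of the Vitali-Hahn-Saks theorem.

**Lemma 4.2.** *There is a family $\mathcal T$ of at most $\operatorname{non}(\mathcal M)$ bounded linear operators from $L_1[0,1]$ to $\ell_1$ such that a nonempty set $A\subset L_1[0,1]$ is relatively weakly compact whenever*
$$\lim_N\ \sup_{x\in A}\|R_NTx\|=0\quad\text{for all }T\in\mathcal T.$$

**Proof.** Let $\lambda$ be Lebesgue measure. The classes of measurable maps $\tau:[0,1]\to\mathbb N$, with distance $\lambda\{\tau\ne\tau'\}$, form a Polish space without isolated points. Put $T_\tau x:=\big(\int_{\{\tau=i\}}x\,d\lambda\big)_{i\in\mathbb N}$. Let $\mathcal T$ consist of the $T_\tau$ with $\tau$ in a nonmeagre set of size $\operatorname{non}(\mathcal M)$.

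Let $A$ satisfy the condition and let $\eta>0$. Since $\|T_\tau x-T_{\tau'}x\|\le2\int_{\{\tau\ne\tau'\}}|x|\,d\lambda$, the sets
$$\{\tau:\|R_NT_\tau x\|\le\eta\text{ for all }x\in A\},\qquad N\in\mathbb N,$$
are closed. Their union is nonmeagre. So one of them contains a ball, with centre $\tau_0$ and radius $\delta>0$.

Let $\lambda(E)<\delta$. Modify $\tau_0$ on $E$, once to the value $N+1$ and once to the value $1$. Both maps lie in the ball, and the $(N+1)$-th coordinates of the two images of $x$ differ by $\int_Ex\,d\lambda$. Thus $|\int_Ex\,d\lambda|\le2\eta$ for $x\in A$. Splitting $E$ according to the sign of $x$ gives $\int_E|x|\,d\lambda\le4\eta$. Covering $[0,1]$ by finitely many short intervals shows that $A$ is also bounded. The Dunford-Pettis criterion now applies. $\square$

We can now strengthen Theorem 1.1 for subspaces of $L_1[0,1]$.

**Theorem 4.3.** *Let $X$ be a closed subspace of $L_1[0,1]$ and let $U\subset X^*$ be nonempty and Mackey open. There is $K\subset U$ with $|K|\le\operatorname{cof}(\mathcal M)$ such that every $f:X\to\mathbb R\cup\{+\infty\}$ with $K\subset\partial f(X)$ satisfies (1). If $X$ is nonreflexive, no set of size less than $\operatorname{cof}(\mathcal M)$ has this property, and $\mathfrak j(X)=\operatorname{cof}(\mathcal M)$.*

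**Proof.** After a translation, $U$ contains the polar of a weakly compact symmetric convex set $W\subset X$. Restrict the operators of Lemma 4.2 to $X$. Let $\mathcal S$ be the family of those operators $S=mR_NT$, with $m,N\in\mathbb N$ and $T\in\mathcal T$, for which $\|Sw\|\le1/4$ on $W$. Then $S^*(4B)\subset U$ for $S\in\mathcal S$. By Schur's theorem $T(W)$ is norm compact, so for given $m$ and $T$ we have $mR_NT\in\mathcal S$ for all large $N$.

Choose a nonmeagre set $E\subset\Sigma$ of size $\operatorname{non}(\mathcal M)$ and a dominating set $D$ of $\mathfrak d$ strictly increasing sequences. Put
$$K_0:=4E\ \cup\ \{4P_N\sigma:N\in\mathbb N,\ \sigma\in\Sigma\}\ \cup\ \{y(\varepsilon,d):\varepsilon\in E,\ d\in D\}.$$
The middle set is countable. Since $X$ is separable, some countable subset of $X^*$ separates its points, and the rational span of this subset is Mackey dense. So $U$ has a countable Mackey dense subset $U_0$ containing $0$. Define
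$$K:=U_0\cup\bigcup_{S\in\mathcal S}S^*(K_0).$$
Then $K\subset U$, and $|K|\le\operatorname{cof}(\mathcal M)$ by (S1).

Let $K\subset\partial f(X)$, where $f$ is proper, convex and lower semicontinuous (Remark 2.1). As $0\in K$, the number $\inf f$ is finite. Suppose that some sublevel $A=\{f\le\gamma\}$ is not weakly compact. By Lemma 4.2 there are $T\in\mathcal T$, $\delta>0$ and $x_n\in A$ with $\|R_nTx_n\|>\delta$ for all $n$. Fix $m\in\mathbb N$ with $m\delta>\gamma-\inf f$.

We first obtain the growth condition of Proposition 4.1. Take $N_0$ with $S_0:=mR_{N_0}T\in\mathcal S$. The function $\psi:=f^*\circ S_0^*$ is convex, weak\* lower semicontinuous and finite on $K_0$. The closed sets $\{\varepsilon\in\Sigma:\psi(4\varepsilon)\le j\}$, $j\in\mathbb N$, cover $E$. So one of them contains a cylinder $\{\varepsilon:P_N\varepsilon=P_N\sigma\}$ with $N\ge N_0$. Taking the weak\* closed convex hull, we find that $\psi$ is bounded above on $4P_N\sigma+4R_NB$. Since $\psi(-4P_N\sigma)<+\infty$, convexity gives a constant $c$ with $\psi\le c$ on $2R_NB$. For $S:=mR_NT\in\mathcal S$ this means that
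$$f(x)\ge2\|Sx\|-c\quad\text{for all }x\in X.$$

Define $g(u):=\inf\{f(x):Sx=u\}$ on $\ell_1$, with $\inf\emptyset=+\infty$. Then $g$ is proper, $g\ge2\|\cdot\|-c$ and $\inf g=\inf f$. The vectors $u_n:=Sx_n$ satisfy $g(u_n)\le\gamma$, so they are bounded. A subsequence gives a triple $(u,s,a)$ as in (4), with $a\le\gamma$. For $n\ge N$ we have $\|u_n-u\|\ge m\delta-\|R_nu\|$, and hence
$$s\ge m\delta>a-\inf g.$$

Take $\Omega$ and $h$ from Proposition 4.1. Choose $\varepsilon\in E\cap\Omega$ and $d\in D$ with $d\ge h$. Then $y:=y(\varepsilon,d)\notin\partial g(\ell_1)$. However $S^*y\in K$, so $S^*y\in\partial f(\bar x)$ for some $\bar x$. For all $v\in\ell_1$ this yields
$$g(v)-\langle y,v\rangle\ge f(\bar x)-\langle y,S\bar x\rangle\ge g(S\bar x)-\langle y,S\bar x\rangle.$$
Thus $y\in\partial g(S\bar x)$, a contradiction.

All sublevels of $f$ are therefore weakly compact. By Moreau's theorem $f^*$ is Mackey continuous at $0$, and hence on the Mackey interior of its domain. This domain is convex, has nonempty interior and contains $U_0$. So, in the Mackey topology,
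$$U\subset\operatorname{int}\operatorname{cl}(\operatorname{dom}f^*)=\operatorname{int}(\operatorname{dom}f^*).$$
A second application of Moreau's theorem gives (1).

Finally, a nonreflexive closed subspace of $L_1[0,1]$ contains a copy of $\ell_1$ by [10]. The last assertion follows from Theorem 3.1(b). $\square$

## 5. Range of the subdifferential when the bidual is separable

Here we divide the functions into at most $\mathfrak d$ classes and construct one nonattaining functional for each whole class.

Let $X$ be a Banach space. Fix a sequence $(v_i)$ in $B_{X^*}$ which converges pointwise on $X^{**}$ to a functional $\xi$ vanishing on $X$. Let $Q_n$ be the countable set of rational convex combinations of $\{v_i:i\ge n\}$. Fix $L>0$ and give $Z:=LB_{X^{**}}$ the weak\* topology.

**Lemma 5.1.** *Let $\beta:Z\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with $\beta\ge\xi$. For all $n\in\mathbb N$ and $\eta>0$ there is $q\in Q_n$ with $\langle\cdot,q\rangle\le\beta+\eta$ on $Z$.*

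**Proof.** The inequality is automatic where $\beta>L$. On the compact set $H:=\{(z,b)\in Z\times\mathbb R:\beta(z)\le b\le L\}$, the continuous functions $(\langle z,v_i\rangle-b)^+$ are uniformly bounded and tend pointwise to $0$. So they tend weakly to $0$ in $C(H)$. By Mazur's theorem, some rational convex combination of those with $i\ge n$ has norm less than $\eta$. The same combination of the $v_i$ is the required $q$. $\square$

For a proper function $f$ such that $f^*$ is finite and $L$-Lipschitz on $\{\|y\|<2\}$, put
$$\Phi_f(y,\mu):=\sup_{z\in Z}\big(\langle z,y\rangle+\mu\xi(z)-f^{**}(z)\big),\qquad y\in X^*,\ \mu\in\mathbb R.$$
At each $y$ with $\|y\|<2$ the function $f^*$ has a subgradient in $Z$, so $\Phi_f(y,0)=f^*(y)$ there. Hence $\Phi_f$ is finite, convex, and $L$-Lipschitz in each variable. For $\theta>0$ let $\mathcal F(\xi,L,\theta)$ be the class of those $f$ for which
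$$\Phi_f(0,1)-\Phi_f(0,0)\ge2\theta.$$

**Proposition 5.2.** *There is a set $K(\xi,L,\theta)\subset B_{X^*}$ of size at most $\mathfrak d$ which is not contained in $\partial f(X)$ for any $f\in\mathcal F(\xi,L,\theta)$.*

**Proof.** Let $Y$ be the rational span of the $v_i$, enumerate $Q_1$ as $(q_j)$, and put $\eta_k:=\theta4^{-k}/2$. To each $f\in\mathcal F(\xi,L,\theta)$ we attach a function $c_f:Y\times\mathbb N\times(\mathbb N\cup\{0\})\to\mathbb N$.

Let $y\in Y$ and $k\in\mathbb N$. Choose $z\in Z$ which realizes $\Phi_f(y,2^{1-k})$ with error less than $\eta_k$. Since $\langle z,v_i\rangle\to\xi(z)$, there is an integer $c_f(y,k,0)$ such that
$$\Phi_f(y+2^{-k}q,2^{-k})\ge\Phi_f(y,2^{1-k})-\eta_k\quad\text{for all }q\in Q_{c_f(y,k,0)}. \tag{7}$$
Next, the function
$$\beta_{f,y,k}(z):=2^k\big(\Phi_f(y,2^{-k})+f^{**}(z)-\langle z,y\rangle\big)$$
is lower semicontinuous on $Z$ and majorizes $\xi$. For $n\ge1$, Lemma 5.1 gives an index $j=c_f(y,k,n)$ with $q_j\in Q_n$ and $\langle\cdot,q_j\rangle\le\beta_{f,y,k}+1/n$.

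The domain of $c_f$ is countable. Thus $\mathcal F(\xi,L,\theta)$ is the union of at most $\mathfrak d$ nonempty classes $\mathcal F_h:=\{f:c_f\le h\}$. Fix one of them. It suffices to find a point of $B_{X^*}$ outside $\partial f(X)$ for all $f\in\mathcal F_h$.

For $y\in Y$ and $k\in\mathbb N$ define
$$\beta_{y,k}(z):=\sup_{n\ge1}\Big(\min\{\langle z,q_j\rangle:q_j\in Q_n,\ j\le h(y,k,n)\}-\frac1n\Big).$$
Each minimum is taken over a nonempty finite set, so $\beta_{y,k}$ is lower semicontinuous. The minima tend to $\xi(z)$ as $n\to\infty$. Together with the choice of $c_f$, this gives
$$\xi\le\beta_{y,k}\le\beta_{f,y,k}\quad\text{for all }f\in\mathcal F_h.$$

Start from $y_0:=0$. Given $y_{k-1}\in Y$, take $n\ge\max\{k,h(y_{k-1},k,0)\}$. By Lemma 5.1 choose $w_k\in Q_n$ with $\langle\cdot,w_k\rangle\le\beta_{y_{k-1},k}+\eta_k$, and put $y_k:=y_{k-1}+2^{-k}w_k$. By this choice and (7), every $f\in\mathcal F_h$ satisfies
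$$\Phi_f(y_k,0)\le\Phi_f(y_{k-1},2^{-k})+\eta_k,\qquad\Phi_f(y_k,2^{-k})\ge\Phi_f(y_{k-1},2^{1-k})-\eta_k. \tag{8}$$
The limit $y_\infty:=\lim_ky_k$ belongs to $B_{X^*}$ and does not depend on $f\in\mathcal F_h$.

Fix such an $f$ and put $\theta_k:=2^k\big(\Phi_f(y_k,2^{-k})-\Phi_f(y_k,0)\big)$. By (8) and convexity, $\theta_k\ge\theta_{k-1}-2^{-k}\theta$. Since $\theta_0\ge2\theta$, we have $\theta_k\ge\theta$ for all $k$. Iterating the second inequality in (8) and passing to the limit gives
$$f^*(y_\infty)=\Phi_f(y_\infty,0)\ge\Phi_f(y_k,2^{-k})-\eta_k.$$
If $y_\infty\in\partial f(\bar x)$, then $f^*(y_\infty)-f^*(y_k)\le\langle y_\infty-y_k,\bar x\rangle$. Consequently
$$\theta\le2^k\langle y_\infty-y_k,\bar x\rangle+2^k\eta_k\le\sup_{i>k}|\langle v_i,\bar x\rangle|+2^k\eta_k.$$
The right side tends to $0$ because $\xi(\bar x)=0$. This is a contradiction. $\square$

The next theorem shows that the general bound in Theorem 3.1(a) is attained.

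**Theorem 5.3.** *Let $X$ be a Banach space with separable bidual and let $U\subset X^*$ be nonempty and Mackey open. There is $K\subset U$ with $|K|\le\mathfrak d$ such that (1) holds for every $f:X\to\mathbb R\cup\{+\infty\}$ for which $K\subset\partial f(X)$ and $\operatorname{dom}f^*$ has nonempty norm interior. If $X$ is nonreflexive, no set of size less than $\mathfrak d$ has this property, and $\mathfrak j(X)=\mathfrak d$.*

**Proof.** As $X^{**}/X$ is separable, there is a countable set $\Xi\subset B_{X^{***}}$ of functionals vanishing on $X$ such that each $z\in X^{**}\setminus X$ has $\xi(z)>0$ for some $\xi\in\Xi$. The ball $B_{X^{***}}$ is weak\* metrizable. By Goldstine's theorem, each $\xi\in\Xi$ is the pointwise limit of a sequence in $B_{X^*}$, so Proposition 5.2 applies to it.

The set $U$ is norm open and has a countable norm dense subset $U_0$. Let $K$ be the union of $U_0$ and all the sets
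$$u+rK(\xi,L,\theta),$$
where $u\in U_0$, $\xi\in\Xi$, and $r,L,\theta$ are positive rationals with $u+rB_{X^*}\subset U$. Then $K\subset U$ and $|K|\le\mathfrak d$.

Let $f$ be as in the statement. By Remark 2.1 we take it proper, convex and lower semicontinuous. The convex set $\operatorname{dom}f^*$ has nonempty norm interior and contains $U_0$, so its interior contains $U$. Hence $f^*$ is locally Lipschitz on $U$. By Theorem 1.1 it suffices to prove that $U\subset\partial f(X)$.

Suppose that $\bar y\in U\setminus\partial f(X)$, and take $z\in\partial f^*(\bar y)$. Then $z\notin X$, so $\xi(z)>3\theta$ for some $\xi\in\Xi$ and some rational $\theta>0$. Choose positive rationals $r,L$ such that $\bar y+3rB_{X^*}\subset U$ and $f^*$ is $L$-Lipschitz on this ball. In particular $\|z\|\le L$. Take $u\in U_0$ with $\|u-\bar y\|<\min\{r,\theta r/(2L)\}$, and put $g:=(f-u)/r$.

The conjugate $g^*(y)=f^*(u+ry)/r$ is $L$-Lipschitz on $\{\|y\|<2\}$. Since $f^{**}(z)+f^*(\bar y)=\langle z,\bar y\rangle$, we have
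$$\Phi_g(0,1)-\Phi_g(0,0)\ge\xi(z)-\frac{f^{**}(z)+f^*(u)-\langle z,u\rangle}{r}\ge\xi(z)-\frac{2L\|u-\bar y\|}{r}\ge2\theta.$$
Thus $g\in\mathcal F(\xi,L,\theta)$, and some $y\in K(\xi,L,\theta)$ lies outside $\partial g(X)$. Then $u+ry\in K\setminus\partial f(X)$, a contradiction.

The indicator function of a nonempty bounded set has an everywhere finite conjugate. So every set with the stated property is a James set, and Theorem 3.1(a) gives the last assertion. $\square$

The dual of a separable Banach space has at most $\mathfrak c$ elements. Theorems 3.1, 4.3 and 5.3 therefore give all the entries of the table in the introduction.

**Remark 5.4.** All the cardinals in (2) coincide under the continuum hypothesis. On the other hand, each of the relations
$$\mathfrak d<\operatorname{cof}(\mathcal M),\qquad\operatorname{cof}(\mathcal M)<\operatorname{cof}(\mathcal N),\qquad\operatorname{cof}(\mathcal N)=\aleph_1<\mathfrak c$$
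is relatively consistent with ZFC [3, Chapter 7]. The same is therefore true of each of
$$\mathfrak j(J)<\mathfrak j(\ell_1),\qquad\mathfrak j(\ell_1)<\mathfrak j(c_0),\qquad\mathfrak j(L_1[0,1])=\aleph_1<\mathfrak j(C[0,1]).$$
In particular, ZFC does not decide whether fewer than $\mathfrak c$ perturbations can replace $U$ in Theorem 1.1 for $L_1[0,1]$, while it proves that they cannot for $C[0,1]$. For $c_0$ we have obtained only $\operatorname{cof}(\mathcal N)\le\mathfrak j(c_0)\le\mathfrak c$, and we do not know the exact value.
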